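# Symbol based lower bounds for accelerated two-grid methods for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a block triangular transformation due to Notay, a saddle point system can be solved by a Two-Grid method with damped Jacobi smoothing. Bolten, Donatelli, Ferrari and Furci analyzed this method for circulant blocks and tuned it by minimizing an upper bound on its spectral radius. If the approximation property holds with constant $\kappa$, that bound gives $O(\kappa)$ iterations per digit. For a positive definite system, Chebyshev acceleration would lower this to $O(\sqrt\kappa)$.

We determine how far the count can be lowered for saddle point systems, in the worst case and up to constant factors, when the smoothing constants are bounded and the approximation constants are large. The answer involves the approximation constants $\kappa_A,\kappa_C$ of the two diagonal blocks and $\kappa_S$ of the Schur complement. If $\kappa_S\le\kappa_A\le\kappa_C$, the count is $\kappa_A$ with a fixed damping parameter, $\kappa_A^{3/4}\kappa_S^{1/4}$ with the best polynomial acceleration, and $(\kappa_A\kappa_S)^{1/2}$ if the two blocks are also damped differently. The last order cannot be improved by any method built from shift invariant banded matrices and the same Galerkin coarse solves. The lower bounds are attained by circulant blocks with symbols of degree at most four. For the periodic two-dimensional Stokes problem with $k\times k$ aggregates, the three counts are of exact order $k^2$, $k^{3/2}$ and $k$.

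## 1. Introduction

Discretizations of incompressible flow and of mixed elasticity lead to linear systems with coefficient matrix

$$
\mathcal A=\begin{bmatrix}A&B^H\\ B&-C\end{bmatrix}, \tag{1}
$$

where $A$ is positive definite, $C$ is nonnegative definite, and the Schur complement $S=C+BA^{-1}B^H$ is positive definite; see [1] for a survey. Notay [12] showed that a pointwise smoother suffices for such systems once they are multiplied on both sides by block triangular matrices depending on a parameter $\alpha$. His bound for the Two-Grid method (TGM) involves only the approximation constants $\kappa_A,\kappa_C$ of the transformed diagonal blocks and two smoothing constants. The approach was developed into a Stokes solver in [13]. Bolten, Donatelli, Ferrari and Furci [3] expressed the constants through the symbols of circulant blocks, and used the bound to select $\alpha$ and the damping parameter $\omega$. Matrix-valued symbols are treated in [4].

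These works give upper bounds. They leave open how much could be gained by other parameters, by parameters that change from step to step, or by a Krylov method. For a positive definite matrix such changes replace $\kappa$ by $\sqrt\kappa$ in the iteration count.

Here we prove lower bounds for the TGM of [3] and give weights that match them. The answer depends on a third constant $\kappa_S\le\kappa_C$, which measures the approximation property with respect to $S$. The choice $\kappa_S=\kappa_C$ is always valid, so this adds no assumption. For bounded smoothing constants and large approximation constants, the worst-case number of steps per digit, measured by the spectral radius, has the following order.

| Method | Worst case | 2D periodic Stokes, $k\times k$ aggregates |
|---|---|---|
| fixed $\omega$ | $N_1=\max(\kappa_A,\kappa_S)$ | $k^2$ |
| best polynomial acceleration | $N_2=\sqrt{N_1\min(\kappa_A,\kappa_C,\sqrt{\kappa_A\kappa_S})}$ | $k^{3/2}$ |
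| the same, with a separate weight for the second block | $N_3=\sqrt{\kappa_A\kappa_S}$ | $k$ |

The first row is only a baseline, and the other two are the contribution of this paper. The lower bounds hold for every admissible $\alpha$ and for every fixed pair of projectors allowed in [3]. The bound $N_3$ holds for all the local methods of Definition 2, which include polynomial, Uzawa and additive Vanka smoothers.

There are two main consequences. If the three constants equal $\kappa$, then $N_1=N_2=N_3=\kappa$, so in the worst case no local method improves on the plain iteration of [3] by more than a constant factor. If instead $\kappa_S$ is bounded and $\kappa_A\le\kappa_C$, as for the Stokes problem, the square root speed-up is available. It requires a second damping parameter, since with a single one the exponent stops at $3/4$.

Related phenomena are known for methods without a coarse grid. Wathen, Fischer and Silvester [16] obtained a rate $1-O(h^{3/2})$ for MINRES on the Stokes problem from two real inclusion intervals. The effect of block scaling on the spectrum is studied in [2, 6]. Geometric means appear in the lower bounds for first-order minimax methods of [9, 17], which rest on banded examples with slowly decaying solutions, in the spirit of [5]. Zhang and White [18] showed that complex eigenvalues can prevent GMRES from accelerating ADMM.

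Those arguments do not apply directly to the TGM. Its spectrum is not real, and a coarse solve spreads information over the whole grid in one step. We therefore continue the two-grid symbol to complex frequencies and locate its poles.

Section 2 fixes the notation, and Section 3 recalls the TGM and reduces it to a single matrix. Section 4 contains the upper bounds. Section 5 proves the lower bounds for circulant blocks, and Section 6 treats the Stokes problem. Section 7 states the limits of the results. Two technical proofs are given in Appendix A.

## 2. Notation and definitions

For a square matrix $X$ we write $\Lambda(X)$, $\rho(X)$ and $D_X$ for its spectrum, spectral radius and diagonal part. If $X$ is Hermitian positive definite (HPD), then $\|\mathbf v\|_X^2=\mathbf v^HX\mathbf v$. The set of complex polynomials $q$ of degree at most $m$ with $q(0)=1$ is denoted by $\mathcal Q_m$.

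For a trigonometric polynomial $f$, the circulant matrix $\mathcal C_n(f)$ multiplies the Fourier vector of frequency $\theta\in2\pi\mathbb Z/n$ by $f(\theta)$. If $n>\deg f$, its diagonal entries equal the mean $\hat a_0(f)$. For even $n$, the matrix $K_n$ selects every second entry of a vector. We put

$$
x=\sin^2(\theta/2),\qquad y=\cos^2(\theta/2),\qquad f_+(\theta)=f(\theta+\pi).
$$

Symbols will also be evaluated at complex $\theta$. Then $f^*$ denotes the trigonometric polynomial that equals $f^H$ on the real axis.

For a grid point $0<\theta<\pi$, let $V_\theta$ be the space of vectors whose block components contain only the frequencies $\theta$ and $\theta+\pi$. These spaces are mutually orthogonal. A family $X=\{X_n\}$ has *symbol* $X(\theta)$ if $X_n$ leaves each $V_\theta$ invariant and acts on it by a matrix $X(\theta)$ that is independent of $n$ and continuous on $(0,\pi)$. We set

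$$
\rho_\infty(X)=\sup_{0<\theta<\pi}\rho(X(\theta))\le\liminf_{n\to\infty}\rho(X_n).
$$

## 3. Two-Grid methods

This section recalls the method of [3, 12] and introduces the variants with variable weights.

### 3.1. Transformation and approximation property

Let $0<\alpha<2/\lambda_{\max}(D_A^{-1}A)$, and define

$$
\mathcal L=\begin{bmatrix}I&\\ \alpha BD_A^{-1}&-I\end{bmatrix},\qquad
\mathcal U=\begin{bmatrix}I&-\alpha D_A^{-1}B^H\\ &I\end{bmatrix},\qquad
\hat{\mathcal A}=\mathcal{LAU}=\begin{bmatrix}A&\hat B^H\\-\hat B&\hat C\end{bmatrix}.
$$

With $Y=A^{-1}-\alpha D_A^{-1}$ and $G=2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1}$, we have

$$
\hat B=BYA,\qquad \hat C=C+BGB^H,\qquad YAY=A^{-1}-G,\qquad \hat C+\hat BA^{-1}\hat B^H=S. \tag{2}
$$

The smoothing constants are

$$
\hat\gamma_A=\big(\alpha(2-\alpha\lambda_{\max}(D_A^{-1}A))\big)^{-1},\qquad
\hat\gamma_{\hat C}=\lambda_{\max}(D_{\hat C}^{-1}S).
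$$

Note that $G\ge D_A^{-1}/\hat\gamma_A$ and $0<\hat C\le S$.

Let $\mathcal P=\operatorname{diag}(P_A,P_{\hat C})$, where both blocks have full column rank and fewer columns than rows. For $\sigma>0$ put $D_\sigma=\operatorname{diag}(D_A,\sigma^{-1}D_{\hat C})$ and

$$
\Pi=I-\mathcal P(\mathcal P^H\hat{\mathcal A}\mathcal P)^{-1}\mathcal P^H\hat{\mathcal A},\qquad
E_\sigma(\omega)=(I-\omega D_\sigma^{-1}\hat{\mathcal A})\,\Pi .
$$

The TGM of [3, 12] has iteration matrix $E_1(\omega)$. For general $\sigma$, the two blocks are damped by $\omega$ and $\sigma\omega$.

**Definition 1.** Let $\kappa_A,\gamma\ge1$ and $\kappa_C\ge\kappa_S\ge1$. The data $(\mathcal A,\alpha,\mathcal P)$ are of *type* $(\kappa_A,\kappa_S,\kappa_C,\gamma)$ if $\hat\gamma_A,\hat\gamma_{\hat C}\le\gamma$ and, for all $\mathbf u,\mathbf p$,

$$
\min_{\mathbf v}\|\mathbf u-P_A\mathbf v\|_{D_A}^2\le\kappa_A\|\mathbf u\|_A^2,\qquad
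\min_{\mathbf v}\|\mathbf p-P_{\hat C}\mathbf v\|_{D_{\hat C}}^2\le\min\big(\kappa_S\|\mathbf p\|_S^2,\ \kappa_C\|\mathbf p\|_{\hat C}^2\big).
$$

With a type we associate $\kappa_-=\min(\kappa_A,\kappa_C,\sqrt{\kappa_A\kappa_S})$ and

$$
N_1=\max(\kappa_A,\kappa_S),\qquad N_2=\sqrt{N_1\kappa_-},\qquad N_3=\sqrt{\kappa_A\kappa_S}.
$$

The bound minimized in [3] is the following one. We quote it only for comparison.

**Theorem 1** ([12]; see [3, Theorem 1]). *Let $\tilde\kappa$ be the harmonic mean of $\kappa_A,\kappa_C$, and $\tilde\gamma$ that of $\hat\gamma_A,\hat\gamma_{\hat C}$. For $0<\omega<2/\max(\hat\gamma_A,\hat\gamma_{\hat C})$,*

$$
\rho(E_1(\omega))\le\max\left(1-\frac{\omega}{\kappa_A},\ 1-\frac{\omega}{\kappa_C},\ \omega\hat\gamma_A-1,\ \omega\hat\gamma_{\hat C}-1,\ \sqrt{1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}}\right).
$$

### 3.2. Circulant blocks

In [3, Theorem 2] the blocks of (1) are circulant, with trigonometric polynomial symbols $f_A\ge0$, $f_B$ and $f_C\ge0$. The symbols $f_A$ and $f_B$ vanish at one common point and nowhere else, and $|f_B|^2/f_A$ is bounded. The *admissible* values of $\alpha$ are $0<\alpha<2\hat a_0(f_A)/\|f_A\|_\infty$.

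The prolongations are $P_A=\mathcal C_n(p_A)K_n^T$ and $P_{\hat C}=\mathcal C_n(p_{\hat C})K_n^T$. If $f_A$ and $f_{\hat C}$ have a zero of order two at the origin, the conditions imposed there on $p=p_A,p_{\hat C}$ reduce to

$$
p(\pi)=0,\qquad |p|^2+|p_+|^2>0\ \text{ on }\mathbb R. \tag{3}
$$

**Lemma 1** ([3, Lemma 1] for the symbol $x$). *If the trigonometric polynomial $p$ satisfies (3), there is $c_p$ such that, for all even $n$ and all $\mathbf u$,*

$$
\min_{\mathbf v}\|\mathbf u-\mathcal C_n(p)K_n^T\mathbf v\|_2^2\le c_p\,\mathbf u^H\mathcal C_n(x)\mathbf u .
$$

**Remark 1.** In our periodic examples the kernel of $\mathcal A$ consists of the componentwise constant vectors. All blocks, prolongations and restrictions preserve the property of having zero mean in each component, and we work on these vectors. The diagonal matrices are then scalar on each block. Lemmas 2 and 3 and Theorem 2 remain valid, because their proofs use only that $D_A$ and $D_{\hat C}$ are HPD.

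### 3.3. TGM with variable weights

For $q(\lambda)=\prod_{j=1}^m(1-\omega_j\lambda)\in\mathcal Q_m$, let

$$
E_\sigma[q]=E_\sigma(\omega_m)\cdots E_\sigma(\omega_1).
$$

The next reduction is a form of the standard description of two-grid spectra, see [11].

**Lemma 2.** *Let the columns of $Z$ be a basis of $\ker\mathcal P^H$, and put*

$$
\Sigma=(Z^HD_\sigma^{-1}Z)(Z^H\hat{\mathcal A}^{-1}Z)^{-1}.
$$

*Then $E_\sigma(\omega)\mathcal P=0$ and $Z^HE_\sigma(\omega)=(I-\omega\Sigma)Z^H$. In particular,*

$$
\rho(E_\sigma[q])=\rho(q(\Sigma)),\qquad \omega\Lambda(\Sigma)\subset\Lambda(I-E_\sigma(\omega)).
$$

*Proof.* The matrices $\hat{\mathcal A}$ and $\hat{\mathcal A}^{-1}$ have positive definite Hermitian parts, so all inverses exist. We have

$$
\Pi=\hat{\mathcal A}^{-1}Z(Z^H\hat{\mathcal A}^{-1}Z)^{-1}Z^H, \tag{4}
$$

since both sides vanish on the range of $\mathcal P$ and fix the complementary range of $\hat{\mathcal A}^{-1}Z$. Hence $Z^H\Pi=Z^H$ and $Z^HD_\sigma^{-1}\hat{\mathcal A}\Pi=\Sigma Z^H$. The spectral statements follow because $\ker Z^H$ is the range of $\mathcal P$. ∎

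Thus varying $\omega$ and accelerating a fixed TGM lead to the same approximation problem on $\Lambda(\Sigma)$.

## 4. Acceleration of the TGM

In this section the blocks are arbitrary matrices. We take $Z=\operatorname{diag}(Z_A,Z_C)$ with $Z^HD_\sigma^{-1}Z=I$.

For unit vectors $\mathbf v_1,\mathbf v_2$, let $\Phi(\mathbf v_1,\mathbf v_2)$ be the $2\times2$ compression of $\Sigma^{-1}$ to the span of $(\mathbf v_1,0)$ and $(0,\mathbf v_2)$. The eigenvalues of all these compressions form the quadratic numerical range of $\Sigma^{-1}$, see [15]. Let $\Omega_\sigma$ be the set of their reciprocals. Every eigenvector of $\Sigma$ lies in one of these planes, so $\Lambda(\Sigma)\subset\Omega_\sigma$.

The following lemma is modelled on the eigenvalue bounds of [12]. Its last inequality is the source of the exponent $3/4$.

**Lemma 3.** *Let the data be of type $(\kappa_A,\kappa_S,\kappa_C,\gamma)$, let $0<\sigma\le1$, and let $\lambda\in\Omega_\sigma$. If $\lambda$ is real, then*

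$$
1/\max(\kappa_A,\kappa_S/\sigma)\le\lambda\le\gamma .
$$

*Otherwise*

$$
\operatorname{Re}\frac1\lambda\ge\frac{1+\sigma}{2\sigma\gamma},\qquad
\operatorname{Re}\lambda\ge\frac12\Big(\frac1{\kappa_A}+\frac\sigma{\kappa_C}\Big),\qquad
|\lambda|^2\ge\frac{\sigma}{\kappa_A\kappa_S}.
$$

*Proof.* Put $S_A=A+\hat B^H\hat C^{-1}\hat B$ and $W=S^{-1}\hat BA^{-1}=\hat C^{-1}\hat BS_A^{-1}$. Block elimination, (2) and the Woodbury formula give

$$
\hat{\mathcal A}^{-1}=\begin{bmatrix}S_A^{-1}&-W^H\\ W&S^{-1}\end{bmatrix},\qquad
A^{-1}-S_A^{-1}=W^HSW,\qquad \hat C^{-1}-S^{-1}=WS_AW^H. \tag{5}
$$

Since $B^HS^{-1}B\le A$, we have $W^HSW=YB^HS^{-1}BY\le A^{-1}-G$. Therefore $S_A^{-1}\ge G\ge D_A^{-1}/\gamma$.

Let $\mathbf r=Z_A\mathbf v_1$ and $\mathbf s=Z_C\mathbf v_2$, so that $\mathbf r^HD_A^{-1}\mathbf r=1$ and $\mathbf s^HD_{\hat C}^{-1}\mathbf s=1/\sigma$. As $P_A^H\mathbf r=0$, Definition 1 gives $|\mathbf r^H\mathbf u|^2\le\kappa_A\|\mathbf u\|_A^2$ for all $\mathbf u$. Applying the same argument to $\mathbf s$, we obtain

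$$
\mathbf r^HA^{-1}\mathbf r\le\kappa_A,\qquad \mathbf s^HS^{-1}\mathbf s\le\kappa_S/\sigma,\qquad \mathbf s^H\hat C^{-1}\mathbf s\le\kappa_C/\sigma .
$$

The compression is

$$
\Phi=\begin{bmatrix}g_A&-\bar w\\ w&g_C\end{bmatrix},\qquad g_A=\mathbf r^HS_A^{-1}\mathbf r,\quad g_C=\mathbf s^HS^{-1}\mathbf s,\quad w=\mathbf s^HW\mathbf r .
$$

Its diagonal entries satisfy $1/\gamma\le g_A\le\kappa_A$ and $1/(\sigma\gamma)\le g_C\le\kappa_S/\sigma$. By (5) and the Cauchy–Schwarz inequality,

$$
|w|^2\le g_C(\kappa_A-g_A),\qquad |w|^2\le g_A(\kappa_C/\sigma-g_C).
$$

Hence $\det\Phi\le\min(\kappa_Ag_C,\ \kappa_Cg_A/\sigma)$.

An eigenvalue $\mu=1/\lambda$ of $\Phi$ satisfies $(\mu-g_A)(\mu-g_C)=-|w|^2$. If it is real, it lies between $g_A$ and $g_C$. Otherwise $2\operatorname{Re}\mu=g_A+g_C$ and $|\mu|^2=\det\Phi$, which gives the three inequalities. ∎

**Theorem 2.** *Fix a type $(\kappa_A,\kappa_S,\kappa_C,\gamma)$ and $m\ge1$. For $i=1,2,3$ there are $\sigma$ and a real polynomial $q\in\mathcal Q_m$ such that all data of this type satisfy*

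$$
\rho(E_\sigma[q])\le4\exp\Big(-\frac{m}{70\,\gamma N_i}\Big). \tag{6}
$$

*They can be chosen as follows:*

1. *for $i=1$, $\sigma=1$ and all weights equal $1/\gamma$;*
2. *for $i=2$, $\sigma=1$, with weights that are real or come in conjugate pairs;*
3. *for $i=3$, $\sigma=\kappa_S/\kappa_A$ if $\kappa_A\ge9\kappa_S$, and $\sigma=1$ otherwise.*

*Moreover, with an absolute constant $c$,*

$$
\|q(\Sigma)\|_2\le c\,m^6(\gamma N_1)^2\exp\Big(-\frac{m}{70\,\gamma N_i}\Big). \tag{7}
$$

*Proof.* We rescale the variable by $\gamma$. It then suffices to bound $q$ on a set $\Omega\supset\Omega_\sigma/\gamma$. Put $\varepsilon=1/(2\gamma N_1)$ and $\delta=1/(2\gamma\kappa_-)$, so that $\varepsilon\le\delta\le1/2$. For $\sigma=1$, Lemma 3 allows us to take

$$
\Omega=[\varepsilon,\delta]\cup\{\lambda:\ |1-2\lambda|\le1,\ |\lambda|\ge\delta,\ \operatorname{Re}\lambda\ge\varepsilon\}. \tag{8}
$$

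*Item 1.* On this set $|\lambda|^2\le\operatorname{Re}\lambda$, hence $|1-\lambda|^2\le1-\varepsilon$. This proves (6) for $q=(1-\lambda)^m$.

*Item 2.* Let $\ell=\lceil4/\delta\rceil$, so that $3/\delta\le\ell-1\le5/\delta$, and define

$$
\varphi(\lambda)=\frac1\ell\sum_{s=0}^{\ell-1}(1-2\lambda)^s=\frac{1-(1-2\lambda)^\ell}{2\ell\lambda}.
$$

On the second part of (8) we have $|\varphi|\le1/(\ell\delta)\le1/4$. On $[\varepsilon,\delta]$, convexity of the terms in $s$ gives

$$
0\le\varphi\le\tfrac12\big(1+(1-2\varepsilon)^{\ell-1}\big)\le\tfrac12\big(1+e^{-6\varepsilon/\delta}\big)\le1-\eta,\qquad \eta=\frac{\varepsilon}{4\delta}.
$$

Let $j=\lfloor m\delta/10\rfloor$, let $T_j$ be the Chebyshev polynomial, and put

$$
q=\varphi^j\,\frac{T_j(\varphi/(1-\eta))}{T_j(1/(1-\eta))}\in\mathcal Q_m .
$$

We have $|T_j|\le1$ on $[0,1]$ and $|T_j|\le(1+\sqrt2)^j$ on the unit disc. Thus $|\varphi^jT_j(\varphi/(1-\eta))|\le1$ on both parts of $\Omega$. Since $\cosh\sqrt\eta\le1/(1-\eta)$, the denominator is at least $e^{j\sqrt\eta}/2$. Therefore

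$$
\max_\Omega|q|\le2e^{1/2}e^{-m\sqrt{\varepsilon\delta}/20}\le4e^{-m/(40\gamma N_2)}.
$$

*Item 3.* If $\kappa_A<9\kappa_S$, then $N_2\le\sqrt3N_3$ and the previous polynomial suffices. Otherwise $\sigma=\kappa_S/\kappa_A\le1/9$ and $\varepsilon\le\sigma/2$. By Lemma 3 we may take

$$
\Omega=[\varepsilon,1]\cup\{\lambda:\ |\lambda|^2\le2\sigma\operatorname{Re}\lambda,\ \operatorname{Re}\lambda\ge\varepsilon\}. \tag{9}
$$

Let $\ell=\lfloor1/(3\sqrt\sigma)\rfloor\ge1/(6\sqrt\sigma)$ and $\lambda_s=\sin^2\frac{s\pi}{2\ell+1}$. Then $4\sigma\le\lambda_1\le5/(2\ell^2)$. Put

$$
\varphi(\lambda)=\prod_{s=1}^{\ell}\Big(1-\frac\lambda{\lambda_s}\Big),\qquad\text{so that}\qquad \varphi(\sin^2t)=\frac{\sin((2\ell+1)t)}{(2\ell+1)\sin t}.
$$

On $[\lambda_1,1]$ we have $|\varphi|\le1/2$. On the rest of $\Omega$ we have $|\lambda|^2\le\lambda_1\operatorname{Re}\lambda$, hence $|1-\lambda/\lambda_s|^2\le1-\varepsilon/\lambda_s$ for every $s$. Since $\varepsilon/\lambda_1\le1/8$, it follows that

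$$
|\varphi|\le(1-\varepsilon/\lambda_1)^{1/2}\le e^{-\varepsilon\ell^2/5}\quad\text{on }\Omega .
$$

The polynomial $q=\varphi^{\lfloor m/\ell\rfloor}$ then satisfies $\max_\Omega|q|\le2e^{-m\varepsilon\ell/5}\le2e^{-m/(60\gamma N_3)}$.

Inequality (7) is proved in Appendix A. ∎

**Remark 2.** By (4), after a coarse grid correction an error $\mathbf e$ leaves the residual $Z\Sigma Z^H\mathbf e$, whose $D_\sigma^{-1}$-norm is $\|\Sigma Z^H\mathbf e\|_2$. Hence (7) bounds the reduction of these residuals. Non-normality delays their convergence by at most $O(\gamma N_i\log(2\gamma N_1))$ steps.

## 5. Lower bounds for saddle point matrices with circulant blocks

We now show that none of the three orders can be improved. The third lower bound holds for a class much larger than the TGM.

**Definition 2.** Identify coarse vectors with fine vectors that vanish at every second point, and fix a bandwidth $\beta\ge\max(10,\deg p_A,\deg p_{\hat C})$. A *local method with $m$ operations* is a linear map $\mathbf b\mapsto M\mathbf b$ computed by any number of linear combinations and by $m$ operations. Each operation applies to previously computed vectors one of the following:

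* a matrix whose blocks have periodic bandwidth at most $\beta$ and commute with the shift by two grid points;
* the (pseudo)inverse of $\mathcal P^H\hat{\mathcal A}\mathcal P$, $P_A^HAP_A$ or $P_{\hat C}^H\hat CP_{\hat C}$, for some admissible $\alpha$.

The coefficients, stencils and values of $\alpha$ may depend on the symbols and may change at each operation, but they do not depend on $n$.

For the symbols used below, products with $\mathcal A$, $\hat{\mathcal A}$, $\mathcal L$, $\mathcal U$, $\mathcal P$ and $\mathcal P^H$ are operations of the first kind. So a TGM step with any weights takes a bounded number of operations. The same holds for an Uzawa or additive Vanka step with banded approximate inverses.

The proof uses two facts from complex analysis. The first is a Bernstein–Walsh inequality for the spectral radius, proved in Appendix A.

**Lemma 4.** *Let $X(\theta)=Q(\theta)/h(\theta)$, where the square matrix $Q$ and the scalar $h\not\equiv0$ are trigonometric polynomials of degree at most $\nu$. Let $0<r\le1$, and suppose that $X$ has no non-real pole in $|\theta|<2r$. If $\rho(X(\theta))\le\eta$ for almost all real $\theta$, then*

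$$
\rho(X(\theta))\le\eta\,e^{c_r\nu|\theta|}\qquad\text{for all non-real }\theta\text{ with }|\theta|\le r,
$$

*where $c_r$ depends only on $r$.*

**Lemma 5.** *Let $t_0,\delta>0$ and $\xi\ge0$, and let the compact set $\Omega$ meet every circle $|\lambda|=t$ with $t_0\le t\le\delta$. Suppose that $q\in\mathcal Q_m$ satisfies $|q|\le\eta$ on $\Omega$ and $|q|\le\eta e^{\xi}$ for $|\lambda|\le\delta$. Then*

$$
\eta\ge\exp\Big(-\frac4\pi\,\xi\sqrt{t_0/\delta}\Big).
$$

*Proof.* The claim is immediate if $t_0\ge\delta$ or $0\in\Omega$. Otherwise we use Beurling's projection theorem [7, Chapter III]. It states that, in the disc $|\lambda|<\delta$, the harmonic measure of $\Omega$ at $0$ is at least that of the segment $[t_0,\delta]$. The latter equals $1-\frac4\pi\arctan\sqrt{t_0/\delta}$. The two-constants theorem then gives

$$
0=\log|q(0)|\le\log\eta+\tfrac4\pi\xi\sqrt{t_0/\delta}.\qquad∎
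$$

**Theorem 3.** *Fix trigonometric polynomials $p_A,p_{\hat C}$ satisfying (3), and a bandwidth $\beta$ as in Definition 2. There are constants $c,\kappa_0$, depending only on these, with the following property.*

*For all $\kappa_A\ge\kappa_0$ and $\kappa_C\ge\kappa_S\ge\kappa_0$ there are symbols $f_A,f_B,f_C$ of degree at most four, with real Fourier coefficients, that satisfy the hypotheses of Section 3.2. For $\alpha=1/2$ and all even $n>10$, the data are of type $(\kappa_A,\kappa_S,\kappa_C,48)$. For every admissible $\alpha$ and every $m\ge1$:*

1. *$\rho_\infty(E_1(\omega)^m)\ge e^{-cm/N_1}$ for all $\omega\in\mathbb C$;*
2. *$\rho_\infty(E_1[q])\ge e^{-cm/N_2}$ and $\rho_\infty\big(q(I-E_1(\omega))\big)\ge e^{-cm/N_2}$ for all $q\in\mathcal Q_m$ and $\omega\in\mathbb C$;*
3. *$\rho_\infty(I-M\mathcal A)\ge e^{-cm/N_3}$ for every local method $M$ with $m$ operations.*

*Proof.* The letter $c$ and the $O$-terms stand for constants that depend only on $p_A,p_{\hat C},\beta$. In particular they are uniform in $\alpha$.

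*Step 1: the symbols.* Let $\varepsilon_0$ be a small constant, and let $0<\varepsilon_A\le\varepsilon_0$ and $0<\varepsilon_C\le\varepsilon_S\le\varepsilon_0$. Define

$$
f_A=x(\varepsilon_A+y\cos^2\theta),\qquad
f_B=x\big(\sqrt{\varepsilon_A\varepsilon_S}+\mathrm i\sin\theta\cos\theta\big),\qquad
f_C=x(\varepsilon_C+y). \tag{10}
$$

Since $\sin^2\theta=4xy$, the symbol of $S$ is

$$
f_S=x\left(\varepsilon_C+y+\frac{\varepsilon_A\varepsilon_S+4x\,y\cos^2\theta}{\varepsilon_A+y\cos^2\theta}\right).
$$

The fraction is a convex combination of $\varepsilon_S$ and $4x$, and $y+4x\ge1$. Hence, for real $\theta$ and every admissible $\alpha$,

$$
f_A\ge\varepsilon_Ax,\qquad f_S\ge\varepsilon_Sx,\qquad \varepsilon_Cx\le f_C\le f_{\hat C}\le f_S\le6 .
$$

The hypotheses of Section 3.2 hold, and $f_A,f_{\hat C}$ have zeros of order two at the origin.

All symbols, including $f_{\hat C}$, have degree at most $10$. The diagonal entries are $d_A=\varepsilon_A/2+1/32$ and $d_C=\hat a_0(f_{\hat C})\in[1/8,6]$. Also $\|f_A\|_\infty\le\varepsilon_A+1/16=2d_A$. Thus $\alpha=1/2$ is admissible, and it gives $\hat\gamma_A\le2$ and $\hat\gamma_{\hat C}\le48$.

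By Lemma 1, the data are of type $(c_0/\varepsilon_A,c_0/\varepsilon_S,c_0/\varepsilon_C,48)$ for a constant $c_0\ge1$. We therefore take $\kappa_0=c_0/\varepsilon_0$ and

$$
\varepsilon_A=c_0/\kappa_A,\qquad \varepsilon_S=c_0/\kappa_S,\qquad \varepsilon_C=c_0/\kappa_C .
$$

With $\varepsilon=\min(\varepsilon_A,\varepsilon_S)$ and $\delta=\max(\varepsilon_A,\varepsilon_C,\sqrt{\varepsilon_A\varepsilon_S})$, we have

$$
\varepsilon=c_0/N_1,\qquad \sqrt{\varepsilon\delta}=c_0/N_2,\qquad \sqrt{\varepsilon_A\varepsilon_S}=c_0/N_3. \tag{11}
$$

*Step 2: the two-grid symbol at complex frequencies.* Put $\tau=\alpha/d_A\le64$, $D=\operatorname{diag}(d_A,d_C)$ and $R=\operatorname{diag}(p_A,p_{\hat C})$. At a single frequency, $\hat{\mathcal A}$ acts by

$$
F=\begin{bmatrix}f_A&(1-\tau f_A)f_B^*\\-(1-\tau f_A)f_B&f_{\hat C}\end{bmatrix},\qquad f_{\hat C}=f_C+\tau(2-\tau f_A)f_Bf_B^* .
$$

Its determinant is $\Delta=f_Af_C+f_Bf_B^*=f_Af_S$.

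On $V_\theta$, the range of $\mathcal P$ is that of $\left[\begin{smallmatrix}R\\R_+\end{smallmatrix}\right]$, and we can take $Z=\left[\begin{smallmatrix}R_+^*\\-R^*\end{smallmatrix}\right]$. Lemma 2, applied on $V_\theta$ with $\sigma=1$, gives

$$
\Sigma(\theta)=D^{-1}(RR^*+R_+R_+^*)\big(R_+F^{-1}R_+^*+RF_+^{-1}R^*\big)^{-1}. \tag{12}
$$

This is a $\pi$-periodic quotient of trigonometric polynomials of degree at most $c$.

For small complex $\theta$, the matrix $R$ is invertible and $R_+=O(|\theta|)$, by (3). From (10),

$$
F=x\big(I+O(\delta+|\theta|)\big),\qquad
F_+=\begin{bmatrix}0&-\mathrm i\theta\\-\mathrm i\theta&0\end{bmatrix}+O(\delta+|\theta|^2). \tag{13}
$$

Consequently $\Psi=R^{-1}R_+F^{-1}R_+^*(R^*)^{-1}$ is holomorphic and bounded in a disc $|\theta|<2r$, where $r$ is a small constant. For $r$ and $\varepsilon_0$ small enough, $\Sigma$ is also holomorphic there, and

$$
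\begin{aligned}
R^{-1}\Sigma R&=D^{-1}\big(I+O(|\theta|^2)\big)(I+F_+\Psi)^{-1}F_+\\
&=D^{-1}\begin{bmatrix}0&-\mathrm i\theta\\-\mathrm i\theta&0\end{bmatrix}+O(\delta+|\theta|^2).
\end{aligned}
$$

For $|\lambda|\le\delta$ it follows that

$$
d_Ad_C\det(\Sigma(\theta)-\lambda I)=\theta^2+O\big((\delta+|\theta|^2)(\delta+|\theta|)\big).
$$

Choose a large constant $c_1$, and then $\varepsilon_0$ so small that $c_1^2\delta\le1$ and $c_1\delta\le r$. On the circle $|\theta|=c_1\delta$ the remainder is $O((1+c_1)\delta^2)$, which is smaller than $|\theta|^2$. By Rouché's theorem,

$$
\text{every }\lambda\text{ with }|\lambda|\le\delta\text{ is an eigenvalue of }\Sigma(\theta)\text{ for some complex }\theta\text{ with }|\theta|\le c_1\delta. \tag{14}
$$

*Step 3: the spectrum at real frequencies.* The matrix $\Sigma(\theta)$ is continuous on $\mathbb R$, so $\Omega=\bigcup_{\theta\in\mathbb R}\Lambda(\Sigma(\theta))$ is compact. Let $w_A,w_C\in[0,1]$ be the functions $|p_+|^2/(|p|^2+|p_+|^2)$ for the two projectors. By (12),

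$$
\operatorname{tr}\Sigma^{-1}=d_A\left[w_A\frac{f_{\hat C}}{\Delta}+(1-w_A)\Big(\frac{f_{\hat C}}{\Delta}\Big)_+\right]+d_C\left[\frac{w_C}{f_S}+\frac{1-w_C}{(f_S)_+}\right].
$$

At $\theta=\pm\pi/2$ we have $f_A=\varepsilon_A/2$ and $f_{\hat C}\ge1/4$, so $f_{\hat C}/\Delta\ge1/(12\varepsilon_A)$. As $\theta\to0$, we have $w_C\to0$ and $(f_S)_+\to\varepsilon_C+\varepsilon_S\le2\varepsilon_S$. Hence $\Omega$ contains a point of modulus at most $c\varepsilon$.

At $\pi/4$ and $5\pi/4$ we have $\Delta\ge x^2y^2\cos^2\theta=1/128$. Thus $\|\Sigma(\pi/4)^{-1}\|_2\le c$, and both eigenvalues of $\Sigma(\pi/4)$ have modulus at least $1/c$. This exceeds $\delta$ if $\varepsilon_0$ is small.

The smallest modulus of an eigenvalue of $\Sigma(\theta)$ depends continuously on $\theta$. Therefore

$$
\Omega\text{ meets every circle }|\lambda|=t\text{ with }c\varepsilon\le t\le\delta. \tag{15}
$$

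*Step 4: items 1 and 2.* Suppose that $\max_{\Omega}|1-\omega\lambda|\le1$. The eigenvalues at $\pi/4$ force $|\omega|\le c$. The point of $\Omega$ of modulus at most $c\varepsilon$ then gives $\max_\Omega|1-\omega\lambda|\ge1-c\varepsilon$. For small $\varepsilon_0$, item 1 follows from (11).

Now let $q\in\mathcal Q_m$ and $\eta=\max_\Omega|q|=\rho_\infty(E_1[q])$. Lemma 4 applies to $q(\Sigma(\theta))$ with $\nu\le cm$. Together with (14), it gives

$$
|q(\lambda)|\le\eta\,e^{cm\delta}\qquad\text{for }|\lambda|\le\delta .
$$

Here, if the frequency in (14) is real, then $\lambda\in\Omega$ and the bound is trivial. By (15) and Lemma 5, $\eta\ge e^{-cm\sqrt{\varepsilon\delta}}$. In view of (11), this is the first bound of item 2. The second follows by applying it to $\lambda\mapsto q(\omega\lambda)$ and using Lemma 2.

*Step 5: item 3.* On $V_\theta$, an operation of the first kind has a trigonometric polynomial symbol of degree at most $\beta$. An operation of the second kind inverts the matrix

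$$
\tfrac12\big(R^*FR+R_+^*F_+R_+\big)=\tfrac x2\,R^*\big(I+O(\delta+|\theta|)\big)R
$$

or one of its diagonal entries. The expansion follows from (13). After reducing $r$ and $\varepsilon_0$ if necessary, such an inverse has no pole in $|\theta|<2r$ other than $\theta=0$.

Write all vectors computed so far over a common denominator. Linear combinations do not raise the degrees of the numerators or of the denominator, and each operation raises them by at most $c$. Hence the symbol of $I-M\mathcal A$ satisfies the hypotheses of Lemma 4, with $\nu\le cm$ and $\eta=\rho_\infty(I-M\mathcal A)$.

The symbol of $\mathcal A$ on $V_\theta$ has determinant $\Delta\Delta_+$, where

$$
\Delta_+=y^2\big[(\varepsilon_A+x\cos^2\theta)(\varepsilon_C+x)+\varepsilon_A\varepsilon_S+4xy\cos^2\theta\big].
$$

On the imaginary axis we have $x\le0$, $y\ge1$ and $\cos^2\theta\ge1$. The bracket is positive at $x=0$. At $x=-\varepsilon_A\varepsilon_S$ the factor $\varepsilon_A+x\cos^2\theta$ lies in $[0,\varepsilon_A]$, so the bracket is at most $\varepsilon_A\varepsilon_C-3\varepsilon_A\varepsilon_S<0$.

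Therefore $\Delta_+$ vanishes at an imaginary point $\theta_*$ with $0<|\theta_*|\le2\sqrt{\varepsilon_A\varepsilon_S}$. The symbol of $M$ is finite at $\theta_*$, so that of $I-M\mathcal A$ has the eigenvalue $1$ there. Lemma 4 gives $1\le\eta\,e^{cm\sqrt{\varepsilon_A\varepsilon_S}}$, and (11) completes the proof. ∎

The polynomial chosen by GMRES depends on the right-hand side, but the same bounds apply to it.

**Corollary 1.** *In the setting of Theorem 3, fix $m$ and let $n$ be even and large enough. If the preconditioned matrix is $I-E_1(\omega)$, there is a (complex) initial residual in the sum of the spaces $V_\theta$ for which GMRES satisfies*

$$
\|\mathbf r_m\|_2\ge\tfrac12e^{-cm/N_2}\|\mathbf r_0\|_2 .
$$

*If it is $M\mathcal A$, where $M$ is a local method with $m_0$ operations, the same holds with the factor $\frac12e^{-cm(m_0+1)/N_3}$.*

*Proof.* Let $X$ be the preconditioned matrix, and let $\eta$ be twice the claimed factor. Theorem 3 gives $\rho_\infty(q(X))\ge\eta$ for all $q\in\mathcal Q_m$. In the second case this holds because $q(M\mathcal A)=I-M'\mathcal A$, where $M'$ uses at most $m(m_0+1)$ operations.

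Put $\Omega=\bigcup_{0<\theta<\pi}\Lambda(X(\theta))$. There are finitely many $\lambda_j\in\Omega$ such that no $q\in\mathcal Q_m$ has $|q(\lambda_j)|\le\eta/2$ for all $j$. This is clear if $\Omega$ is finite. Otherwise it follows by compactness, because a bound at $m+1$ distinct points bounds the coefficients of $q$. In that case, including $m+1$ distinct points also makes the property stable under small perturbations of the $\lambda_j$.

By continuity of the symbol, for large $n$ we may thus take the $\lambda_j$ to be eigenvalues of $X$ on distinct spaces $V_\theta$. The corresponding eigenvectors are orthogonal, so $X$ is normal on their span. For a normal matrix,

$$
\max_{\|\mathbf r\|_2=1}\ \min_{q\in\mathcal Q_m}\|q(X)\mathbf r\|_2=\min_{q\in\mathcal Q_m}\rho(q(X))
$$

by [8, 10]. The claim follows. ∎

## 6. Example: 2D Stokes problem

The symbols (10) were designed to be hard. We now show that the three orders also occur for a standard problem.

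Consider the staggered finite difference discretization of the Stokes equations on a periodic $n\times n$ grid. With $t=\sin^2(\theta_1/2)+\sin^2(\theta_2/2)$, its scaled symbols are

$$
f_A=4t\,I_2,\qquad f_B=\big(1-e^{\mathrm i\theta_1},\ 1-e^{\mathrm i\theta_2}\big),\qquad f_C=0 .
$$

Let $n\ge2k$ be a multiple of $k$. Each of the three unknowns is prolongated by constants on $k\times k$ aggregates. The admissible range is $0<\alpha<1$, and

$$
f_S=1,\qquad f_{\hat C}=2\alpha t-\alpha^2t^2,\qquad d_A=4,\qquad d_C=2\alpha-\tfrac54\alpha^2\in(0,1).
$$

**Theorem 4.** *There are absolute constants $c,k_0$ such that, for $k\ge k_0$, the following holds with*

$$
(N_1,N_2,N_3)=(k^2,\ k^{3/2},\ k).
$$

*For $\alpha=1/2$, the upper bounds of Theorem 2 hold with $\gamma=2$.*

*Conversely, let $0<\alpha<1$. Let $X$ be a product of $m$ Jacobi matrices $I-\omega_jD_{\sigma_j}^{-1}\hat{\mathcal A}$, with weights independent of $n$, and of any number of corrections $I-\mathcal PM_j\mathcal P^H\hat{\mathcal A}$ with arbitrary matrices $M_j$, in any order. Then*

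$$
\liminf_{n\to\infty}\rho(X)\ge e^{-cm/N_i},
$$

*where $i=3$ in general, $i=2$ if all $\sigma_j=1$, and $i=1$ if in addition all $\omega_j$ are equal.*

*Proof.* The smallest nonzero eigenvalue of the Neumann Laplacian on an aggregate is $4\sin^2(\pi/2k)\ge4/k^2$. For $\alpha=1/2$ we have $f_{\hat C}\ge t/2$ and $d_C=11/16$. Hence the data are of type $(k^2,1,2k^2,2)$, which gives the stated values of $N_i$ and the upper bounds.

For the lower bounds, consider the Fourier modes of frequency $(2\pi/k,\theta)$. Their sum over each aggregate is zero, so $\mathcal P^H$ annihilates them. For each $\theta$ they span a three-dimensional space that is invariant under $\hat{\mathcal A}$ and $D_\sigma$. Every coarse correction acts on this space as the identity.

Thus $X$ acts there by a trigonometric polynomial $X(\theta)$ of degree at most $2m$, and

$$
\liminf_{n\to\infty}\rho(X)\ge\eta:=\max_{\theta\in\mathbb R}\rho(X(\theta)).
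$$

On these modes $t=t_0+x$, where $t_0=\sin^2(\pi/k)\le\pi^2/k^2$.

Let $J(\theta)$ be the symbol of $D_1^{-1}\hat{\mathcal A}$ on these modes. Splitting off the divergence-free velocity, we find

$$
d_C\det(\lambda I-J)=(\lambda-t)\big(d_C\lambda^2-(d_Ct+f_{\hat C})\lambda+t\big). \tag{16}
$$

This identity extends to complex $\theta$.

*Case $i=3$.* We have $t=0$ at an imaginary point $\theta_*$ with $0<|\theta_*|\le2\pi/k$. By (16), $J(\theta_*)$ has a null vector, and every Jacobi matrix fixes it. Lemma 4 gives $1\le\eta e^{cm/k}$.

*Case $i=2$.* Now $X(\theta)=q(J(\theta))$ with $q\in\mathcal Q_m$. The first factor in (16) shows that $|q|\le\eta$ on $[t_0,1]$. Put $\delta=1/k$. For $|\lambda|\le\delta$ and $|\theta|\le1$, the second factor equals

$$
\theta^2/4+O(\delta^2+\delta|\theta|^2+|\theta|^4),
$$

uniformly in $\alpha$. By Rouché's theorem it vanishes for some $|\theta|\le c\delta$, provided that $k$ is large. Lemma 4 gives $|q(\lambda)|\le\eta e^{cm/k}$ for $|\lambda|\le\delta$. Lemma 5 then gives $\eta\ge e^{-cm/k^{3/2}}$.

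*Case $i=1$.* Here $\eta^{1/m}\ge\max(|1-\omega t_0|,|1-\omega|)\ge1-2t_0$. ∎

**Remark 3.** Since the $M_j$ are arbitrary, these lower bounds also cover every V- or W-cycle whose first prolongation is $\mathcal P$, with any number of smoothing steps. The integer $m$ counts the Jacobi steps on the finest grid. The proof of Corollary 1 extends the cases $i=2,3$ to GMRES. The order $k$ is reached by damping the pressure $k^2$ times more strongly than the velocity, that is, with $\sigma=k^{-2}$.

## 7. Conclusions and future work

For bounded smoothing constants and large approximation constants, Theorems 2 and 3 determine the worst-case cost of the transformed TGM and of its accelerations up to constant factors. If only $\kappa_A$ and $\kappa_C$ are known, the best possible order is $\sqrt{\kappa_A\kappa_C}$. When these two constants are comparable, the plain iteration of [3] is therefore optimal among local methods, up to a constant factor. If the Schur complement is well approximated, a second damping parameter can lower the exponent from $3/4$ to $1/2$.

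The constants are not optimized, and the results do not quantify the gain for a particular problem with small approximation constants. Definition 2 excludes nonlocal fine grid operations such as lexicographic Gauss–Seidel, and coarse matrices other than the Galerkin ones. It remains open whether the same orders persist for Gauss–Seidel smoothing, and whether the gain from two weights can be kept on all levels of the recursion in [3].

## Appendix A. Technical proofs

*Proof of Lemma 4.* Replacing $\theta$ by $-\theta$ if necessary, we may assume $\operatorname{Im}\theta>0$. Regard $X$ as a rational function of $z=e^{\mathrm i\theta}$. Then $|z|<1$ and $1-|z|\le|\theta|$.

The function $X$ has at most $2\nu$ poles in the open unit disc, counted with order. Let $b$ be the Blaschke product with these zeros. For each $j$, the rational function $\operatorname{tr}(bX)^j$ has no pole in the open disc. It is bounded by $s\eta^j$ almost everywhere on the circle, where $s$ is the size of $X$, so it has no pole on the circle either. By the maximum principle the same bound holds in the disc. Since $\limsup_j|\operatorname{tr}Y^j|^{1/j}=\rho(Y)$ for every square matrix $Y$, we obtain

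$$
|b(z)|\,\rho(X(z))\le\eta .
$$

Each zero $\zeta$ of $b$ lies outside the open set $\{e^{\mathrm i\phi}:|\phi|<2r\}$. For $|\theta|\le r$ it follows that $|z-\zeta|\ge r'$, where $r'>0$ depends only on $r$. Hence

$$
\left|\frac{1-\bar\zeta z}{z-\zeta}\right|^2=1+\frac{(1-|\zeta|^2)(1-|z|^2)}{|z-\zeta|^2}\le\exp\big(2|\theta|/r'^2\big).
$$

Multiplying over the zeros gives $|b(z)|^{-1}\le\exp(2\nu|\theta|/r'^2)$. ∎

*Proof of (7).* We keep the rescaling in the proof of Theorem 2, so that $\Sigma$ stands for $\Sigma/\gamma$. The sets $\Omega$ in (8) and (9) are compact and connected, lie in the closed unit disc, and contain $[1/2,1]$. In particular their logarithmic capacity is at least $1/8$.

Pommerenke's inequality [14] states that, on a compact connected set $\Omega$, every polynomial $g$ of degree at most $m$ satisfies

$$
\max_\Omega|g'|\le\frac{e\,m^2}{2\operatorname{cap}\Omega}\max_\Omega|g| .
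$$

Put $h=1/(4m^2)$. Applying this inequality repeatedly in Taylor's formula, we get $|q(z)|\le e^9\max_\Omega|q|$ whenever $\operatorname{dist}(z,\Omega)\le3h$.

The proof of Lemma 3 shows that, for our choices of $\sigma$, the entries $g_A$, $g_C$ and $|w|$ are at most $N_1$. After rescaling, $\Sigma^{-1}$ and all its compressions $\Phi$ therefore have norm at most $\mu=2\gamma N_1$.

Let $h\le\operatorname{dist}(z,\Omega)\le3h$. The reciprocal eigenvalues of each $\Phi$ lie in $\Omega$, so $|\det(I-z\Phi)|\ge h^2$. The smallest singular value of $I-z\Phi$ is then at least $h^2/(1+2\mu)$. Every vector lies in one of the planes that define the compressions, so the same bound holds for $I-z\Sigma^{-1}$. Thus

$$
\|(\Sigma-zI)^{-1}\|_2\le\mu(1+2\mu)h^{-2}.
$$

Take the closed squares of a grid of mesh $h$ whose distance from $\Omega$ is at most $h$. The boundary of their union surrounds $\Omega$, has length $O(1/h)$, and stays at distance between $h$ and $3h$ from $\Omega$. Cauchy's formula on this contour gives

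$$
\|q(\Sigma)\|_2\le c\,\mu^2h^{-3}\max_\Omega|q|,
$$

which is (7). ∎

## References

[1] M. Benzi, G. H. Golub, J. Liesen, Numerical solution of saddle point problems, *Acta Numer.* 14 (2005).

[2] M. Benzi, V. Simoncini, On the eigenvalues of a class of saddle point matrices, *Numer. Math.* 103 (2006).

[3] M. Bolten, M. Donatelli, P. Ferrari, I. Furci, Symbol based convergence analysis in multigrid methods for saddle point problems, arXiv:2203.05959.

[4] M. Bolten, M. Donatelli, P. Ferrari, I. Furci, Symbol based convergence analysis in block multigrid methods with applications for Stokes problems, arXiv:2107.07945.

[5] S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).

[6] B. Fischer, A. Ramage, D. J. Silvester, A. J. Wathen, Minimum residual methods for augmented systems, *BIT* 38 (1998).

[7] J. B. Garnett, D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.

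[8] A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.* 15 (1994).

[9] A. Ibrahim, W. Azizian, G. Gidel, I. Mitliagkas, Linear lower bounds and conditioning of differentiable games, ICML 2020, arXiv:1906.07300.

[10] W. Joubert, A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems, *SIAM J. Sci. Comput.* 15 (1994).

[11] Y. Notay, Algebraic analysis of two-grid methods: the nonsymmetric case, *Numer. Linear Algebra Appl.* 17 (2010).

[12] Y. Notay, A new algebraic multigrid approach for Stokes problems, *Numer. Math.* 132 (2016), 51–84.

[13] Y. Notay, Algebraic multigrid for Stokes equations, *SIAM J. Sci. Comput.* 39 (2017), S88–S111.

[14] Ch. Pommerenke, On the derivative of a polynomial, *Michigan Math. J.* 6 (1959).

[15] C. Tretter, *Spectral Theory of Block Operator Matrices and Applications*, Imperial College Press, 2008.

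[16] A. Wathen, B. Fischer, D. Silvester, The convergence rate of the minimal residual method for the Stokes problem, *Numer. Math.* 71 (1995), 121–134.

[17] J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the saddle point problems, arXiv:1912.07481.

[18] R. Y. Zhang, J. K. White, GMRES-accelerated ADMM for quadratic objectives, arXiv:1601.06200.
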